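# Incentive Mechanism with Asymptotically Optimal Total Payment for Mobile Crowd Sensing Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—** The INCEPTION framework of Jin, Su, Xiao, and Nahrstedt recruits sensing workers through a truthful reverse auction. Its payment guarantee contains the product $\nu\rho$, where $\nu$ is the ratio of the largest to the smallest worker cost and $\rho$ bounds the number of quality units that one worker supplies. Whether this can be improved was left open. We give a deterministic, truthful, individually rational, and computationally efficient auction whose payment is at most $\nu(\rho^{1/3}+O(\log^2(2\rho)))$ times the optimum, provided that costs are positive and no single worker is indispensable. The auction needs no prior information about costs. The leading term is exact: no deterministic truthful and individually rational auction that meets the sensing requirements has ratio $a\nu$ on all instances with $a<\rho^{1/3}$, and a randomized one still needs $a>0.76\rho^{1/3}$. We also determine the optimal trade-off between the ratios that a deterministic auction can attain at different values of $\nu$, up to an additive $O(\nu\log^2(2\rho))$.

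***Index Terms*—** Incentive mechanism, total payment, frugality, mobile crowd sensing.

## I. Introduction

A mobile crowd sensing (MCS) platform buys measurements from workers who differ in their reliability and in their costs for sensing and privacy loss. It must hire enough reliable workers to make every aggregated result accurate. Since the costs are private, it must also pay more than those costs to obtain honest bids. This paper asks how much more.

In INCEPTION [1], Jin et al. formulate recruitment as a reverse auction with covering constraints. Their payment theorem [1, Th. 7] bounds the total payment of a greedy auction by
$$2\rho\nu\eta H_m\,P_{\rm OPT}.$$
Here $P_{\rm OPT}$ is the optimal payment, $\eta$ is the largest product of a worker's cost, quality, and bundle size, and $H_m$ is the harmonic number of the total demand $m$. They ask whether this ratio is tight or can be improved.

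A better analysis helps only up to a point: we show that the worst-case ratio of their auction is exactly $\nu\rho$. The obstacle is a worker who can be replaced only by $\rho$ others, and who is therefore paid their combined price.

Our design rests on the following calculation. Suppose such a worker is dismissed once her price exceeds $t$ times that of every substitute. While she is kept, the payment ratio is at most $t\nu$. Once she is dismissed, her substitutes may cost $\rho/t$ times her price. But dismissal implies $\nu>t$, so this ratio is below $(\rho/t^2)\nu$. The two coefficients agree at $t=\rho^{1/3}$.

In a general instance, the platform cannot afford to offer this premium to everyone. Moreover, workers may manipulate any estimate of who is hard to replace, through their prices or their bundles. We handle both problems by tying the premium to the running totals of two greedy sequences.

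For positive costs and in the absence of an indispensable worker, our contributions are as follows.

- We design a truthful and individually rational auction for $N$ workers with payment ratio at most
$$\nu\Big(D^{1/3}+1+2H_\rho\big(1+\tfrac13\ln D\big)\Big),\qquad D=\min\{\rho,N-1\}.$$
This is at most $(1+o(1))\nu\rho^{1/3}$ as $\rho\to\infty$ (Theorem 3).
- We prove that the coefficient $\rho^{1/3}$ of $\nu$ cannot be lowered by a deterministic auction, whatever its running time. Randomization can save at most a constant factor (Corollary 1 and Theorem 7).
- We identify a one-parameter family of ratio curves that describes the optimal deterministic guarantees as functions of $\nu$, up to an additive $O(\nu\log^2(2\rho))$ (Theorems 4 and 6).
- We show that our auction has social cost ratio at most $(1+o(1))\rho^{2/3}$ for every $\nu$. This is asymptotically the best possible for a deterministic auction with its payment guarantee (Theorem 3 and Corollary 1).

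## II. Related Work

Auctions are a standard way to recruit MCS workers [2], [3], and INCEPTION [1] combines them with the privacy costs of Ghosh and Roth [4]. Other work on payment minimization compares against the cost of meeting a larger demand [5], or assumes a known distribution of costs [6]. We keep the model and benchmark of [1]. We know of no earlier guarantee in this setting that is linear in $\nu$ and sublinear in $\rho$.

The closest theoretical work concerns frugality [7]. For set cover with sets of size at most $k$, Talwar [8] bounds the VCG payment, and Calinescu [9] bounds the greedy payment, by $O(k)$ times the cost of the best cover disjoint from the optimum. Calinescu also treats polymatroid cover, and our analysis of the baseline in Theorem 5 is in the same spirit. Later mechanisms are measured against equilibrium benchmarks [10]–[13]. On the instance in Theorem 5, both kinds of benchmark already equal $\nu\rho P_{\rm OPT}$. Those results therefore do not give a sublinear bound here.

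Several ingredients come from earlier work. Reweighting bids according to the structure of competing solutions appears in [10], [12], [13], and instances with two disjoint solutions are the usual source of frugality lower bounds [7], [8], [10]. We use the theory of monotone rules and critical payments [14], [15] and Wolsey's analysis of the greedy algorithm [16]. Lemma 5 is a submodular form of the partial cover bound of Slavík [17]. What is new is the dismissal rule, its payment analysis, and the matching lower bounds.

## III. Preliminaries

### A. System Overview

There are $N\ge2$ workers $\mathcal N$ and $K$ tasks. Worker $i$ supplies a known quality $q_{i,j}\ge0$ to task $j$, which requires total quality $Q_j>0$. In [1], these numbers are computed from reliability levels and accuracy targets. As there, they are multiples of a unit $\Delta q$, which we rescale to $1$.

Given the workers' bundles of tasks $\Gamma_i$, define
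$$f(S)=\sum_{j=1}^K\min\Big\{Q_j,\sum_{i\in S:\,j\in\Gamma_i}q_{i,j}\Big\},\qquad f(i\mid S)=f(S\cup\{i\})-f(S).$$
The function $f$ is integer-valued, nondecreasing, and submodular. A set $S$ is *feasible* if $f(S)=\sum_jQ_j$. The accuracy analysis in [1] asks only that the winner set be feasible, so we discuss the auction alone. We write $\mathcal N_{-i}=\mathcal N\setminus\{i\}$.

### B. Auction Model

Worker $i$ privately knows her bundle $\Gamma_i^*$, her sensing cost $c_i^s$, and her unit privacy cost $c_i^p$. Under privacy budget $\epsilon$, executing any subset of $\Gamma_i^*$ costs her $c_i=c_i^s+c_i^p\epsilon>0$. Any other bundle has infinite cost.

She bids $(\Gamma_i,b_i^s,b_i^p)$, and we call $b_i=b_i^s+b_i^p\epsilon>0$ her *price*. A winner executes her reported bundle and receives a payment $p_i$. Her utility is this payment minus her cost. Losers are paid nothing.

We write $P$ for the total payment, $c(S)=\sum_{i\in S}c_i$ for the *social cost* of $S$, and $b(S)=\sum_{i\in S}b_i$. The parameters of an instance are
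$$\nu=\frac{c_{\max}}{c_{\min}},\qquad \rho=\max_{i,j}q_{i,j}|\Gamma_i^*|,\qquad D=\min\{\rho,N-1\}.$$
The first two are those of [1]. Under truthful bids, $f(\{i\})\le\rho$ for all $i$. Let $H_\rho=1+\frac12+\dots+\frac1\rho$.

*Definition 1 (Monopoly-Freeness):* A profile of bundles is monopoly-free if $\mathcal N_{-i}$ is feasible for every $i$.

All payment and cost bounds below concern monopoly-free instances under truthful bidding. This assumption is implicit in [1], whose pricing algorithm covers each winner's tasks without her.

### C. Design Objective

*Definition 2 (Admissibility):* An auction is admissible if it satisfies three conditions:

- *Truthfulness:* honest bidding is a dominant strategy for every $\epsilon$.
- *Individual rationality:* an honest worker never has negative utility.
- *Feasibility:* the winner set is feasible whenever the reported bundles are monopoly-free.

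Auctions are deterministic unless stated otherwise. For a given instance, let $P_{\rm OPT}$ be the least payment that any admissible auction makes on it, and let $C_{\rm OPT}$ be the least social cost of a feasible set. Our objective is one admissible auction for which $P/P_{\rm OPT}$ is small on all instances.

## IV. Design Details

### A. Mathematical Formulation

A worker *improves* her bid if she weakly enlarges her bundle and weakly lowers her price. A winner rule is *monotone* if a winner who improves her bid remains a winner. Her *critical price* is the supremum of the prices at which she wins, with her bundle and all other bids fixed. It is $0$ if she never wins. The next lemma is standard [14], [15].

*Lemma 1:* (a) A monotone rule with finite critical prices is truthful and individually rational when every winner is paid her critical price.

(b) In any admissible auction, fix a worker's bundle and the other bids. Then there is a finite $\pi\ge0$ such that she wins at prices below $\pi$, loses at prices above $\pi$, and is paid $\pi$ whenever she wins.

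*Proof:* (a) Let $\pi(\Gamma)$ be her critical price with bundle $\Gamma$. Honest bidding gives utility $\max\{0,\pi(\Gamma_i^*)-c_i\}$. Winning with $\Gamma\subseteq\Gamma_i^*$ gives $\pi(\Gamma)-c_i$, which is no larger by monotonicity. Winning with any other bundle has infinite cost, and losing gives $0$.

(b) If she never wins, take $\pi=0$. Otherwise truthfulness forces a common payment $\pi$ at all her winning bids. At a cost above $\pi$ she must lose, by individual rationality. At a cost below $\pi$ she must win, since otherwise she would gain by submitting a winning bid. □

Next we identify the benchmark. The inequality $P_{\rm OPT}\ge C_{\rm OPT}$ is [1, Lemma 3]. Our lower bounds also need the converse.

*Lemma 2:* On every monopoly-free instance, $P_{\rm OPT}=C_{\rm OPT}$.

*Proof:* Individual rationality and feasibility give $P_{\rm OPT}\ge C_{\rm OPT}$. Let $O$ be a cheapest feasible set. Monopoly-freeness and positive costs imply $O\ne\mathcal N$.

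Treat $O$ and the numbers $c_i$ as constants, and consider the following rule. Let $h$ maximize $b_i/c_i$, breaking ties by a fixed order that begins outside $O$. If $h\notin O$ and $O$ is feasible under the reported bundles, hire $O$. Otherwise hire $\mathcal N_{-h}$.

A winner who improves her bid does not change $h$. If she belongs to $O$, she wins in both branches. If not, she does not change the branch. The rule is therefore monotone. Its critical prices are finite, so paying them gives an admissible auction.

On the given instance, the rule hires $O$. Any member who raises her price becomes $h$ and loses. Hence the payment is $c(O)$. □

### B. Proposed Mechanism

For $U\subseteq\mathcal N$, the *greedy sequence* $G(U)$ is built as follows. Starting from $X=\emptyset$, repeatedly append the worker of $U$ who minimizes $b_i/f(i\mid X)$ among those with $f(i\mid X)>0$. Stop when there is no such worker, at which point $f(X)=f(U)$. All ties in our mechanism are broken by index. The winner set in [1] is $G(\mathcal N)$.

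For $i\in G(U)$, the *running total* $A_i(U)$ is the sum of the prices in $G(U)$ up to and including that of $i$. We set $A_i(U)=\infty$ if $i\notin G(U)$.

Each worker has a *premium limit* $t_i\ge1$. With
$$D_i=\min\big\{\max\{1,f(\{i\})\},\,N-1\big\},$$
we consider two choices:

- the *cube-root rule*, $t_i=D_i^{1/3}$;
- the *uniform rule*, $t_i=t$ for a fixed $t\ge1$.

Under both rules, $t_i$ does not depend on any price or on the other workers' bundles, and it is nondecreasing in $\Gamma_i$. Under truthful bids, $D_i\le D$.

**Algorithm 1: Winner Determination**

1. Let $S_0=G(\mathcal N)$, and let $h$ be the worker in $\mathcal N$ with the highest price.
2. If $h\notin S_0$, set $B=\emptyset$ and return $S_0$.
3. For each $k\in G(\mathcal N_{-h})$, compute
$$\omega_k=\min\Big\{t_h,\ \max\Big\{1,\frac{A_k(\mathcal N_{-h})}{A_h(\mathcal N)}\Big\}\Big\}.\tag{1}$$
4. Let $B=\{k\in G(\mathcal N_{-h}):\ \omega_kb_k<b_h\}$.
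5. If $B=G(\mathcal N_{-h})$, return $(S_0\setminus\{h\})\cup B$. Otherwise return $S_0\cup B$.

Every winner is paid her critical price.

The sequence $G(\mathcal N_{-h})$ is a plan for doing without the most expensive worker. The later a substitute appears in this plan, the further she must undercut $h$. Worker $h$ is dismissed only if every substitute passes this test. A substitute who passes is hired even when $h$ is kept, so her outcome does not depend on how her bundle changes the rest of the plan.

### C. Analysis

We first record how a worker's bid affects her running total.

*Lemma 3:* Let $i\in U$. If $i\notin G(U)$, then $G(U)=G(U\setminus\{i\})$. If $i$ improves her bid, then $A_i(U)$ does not increase.

*Proof:* Until $i$ is selected, $G(U)$ follows $G(U\setminus\{i\})$, which does not depend on her bid. She is selected after the first prefix $X$ of that sequence at which $f(i\mid X)>0$ and she either beats the next worker or there is no next worker. An improvement weakly increases $f(i\mid X)$ for every prefix $X$ and weakly lowers $b_i$. She is thus selected no later, and $A_i(U)=b(X)+b_i$ does not increase. □

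*Theorem 1:* Under either premium rule, the proposed auction is admissible.

*Proof:* The output contains $G(\mathcal N)$ or $G(\mathcal N_{-h})$. Both are feasible for a monopoly-free profile. A worker with $b_i>t_i\max_{k\ne i}b_k$ loses, so critical prices are finite. By Lemma 1(a), it remains to prove monotonicity. Suppose a winner $i$ improves her bid.

*Case 1: $i\in S_0$ before the change.* By Lemma 3, she remains in $S_0$. Suppose she now loses. Then she is $h$, and every $k\in G(\mathcal N_{-i})$ passes the test in step 4.

Before the change her price was no lower, so she was $h$ then as well. Her limit $t_i$ was no larger and $A_i(\mathcal N)$ was no smaller, while $G(\mathcal N_{-i})$ was the same. By (1), every $\omega_k$ was no larger. Hence every $k$ passed the test before the change, and she lost then too. This is a contradiction.

*Case 2: $i\notin S_0$ before the change.* Then $i\in B$ and $i\ne h$, and the improvement leaves $h$ unchanged. If $i$ now belongs to $S_0$, she wins, because only $h$ can be dismissed.

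Otherwise $S_0=G(\mathcal N_{-i})$ both before and after the change. So $h$ is still in $S_0$, with the same $A_h(\mathcal N)$ and $t_h$. By Lemma 3, $i$ remains in $G(\mathcal N_{-h})$ and $\omega_i$ does not increase. She therefore remains in $B$. □

*Theorem 2:* The winners can be computed with $O(N^2K)$ operations and all payments with $O(N^3K\log N)$ operations. Here an operation is an arithmetic step, a comparison, or a square or cube root.

*Proof:* Each greedy sequence takes $O(N^2K)$ operations, which proves the first claim.

Fix a winner $i$, let $z$ be her price, and let $g$ be the highest bidder in $\mathcal N_{-i}$. Her positions in $G(\mathcal N)$ and $G(\mathcal N_{-g})$ can change only when she ties with a worker of $G(\mathcal N_{-i})$ or $G(\mathcal N\setminus\{i,g\})$, respectively. This gives at most $2N$ values of $z$.

Let $x$ and $y$ range over the prefix totals of the latter two sequences, including $0$, and let $k$ range over $G(\mathcal N_{-i})$. When her positions are fixed, her outcome can change only at a positive solution of one of
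$$z=b_k,\qquad z=t_ib_k,\qquad z(x+z)=b_kA_k(\mathcal N_{-i}),$$
$$z=b_g,\qquad t_gz=b_g,\qquad z(y+z)=b_gA_g(\mathcal N_{-i}).$$
The first row covers her dismissal as the highest bidder. The second covers the identity of $h$ and her own test as a substitute. Its last equation is omitted if $g\notin G(\mathcal N_{-i})$.

Thus her critical price is one of $O(N^2)$ candidates. By monotonicity, a binary search over the gaps between the sorted candidates finds it with $O(\log N)$ runs of Algorithm 1. There are at most $N$ winners. □

The payment analysis uses three more lemmas. The first bounds individual payments. From now on, bids are truthful, so $c_h=c_{\max}$.

*Lemma 4:* A winner $i\in S_0$ is paid
$$p_i\le c_{\max}\min\Big\{t_i,\ \max\Big\{1,\frac{c(G(\mathcal N_{-i}))}{A_i(\mathcal N)}\Big\}\Big\}.\tag{2}$$
A winner $i\in B\setminus S_0$ is paid
$$p_i\le c_{\max}/\omega_i.\tag{3}$$

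*Proof:* The right side of (2) is at least $c_{\max}$, so consider a winning price $z>c_{\max}$ for $i$. At this price she is the highest bidder. Since she wins, she is in the greedy sequence and some $k\in G(\mathcal N_{-i})$ fails the test. Thus $z\le\omega_kc_k$, with $\omega_k$ evaluated at price $z$. The numerator in (1) is at most $c(G(\mathcal N_{-i}))$. By Lemma 3, the denominator is at least its truthful value. This proves (2).

For (3), consider a winning price $z\ge c_i$. By Lemma 3, $i$ is still outside $S_0$, and $S_0$ is unchanged. She therefore wins as a substitute for the highest bidder among the others, who is the same worker $h$. Her factor in (1) is at least its truthful value $\omega_i$, again by Lemma 3. Hence $\omega_iz<c_h$. □

We use the following theorem of Wolsey [16]. Let $g$ be an integer-valued, nondecreasing, submodular function on the subsets of $U$, with $g(\emptyset)=0$ and $g(\{i\})\le\rho$ for all $i$. For positive prices and any tie-breaking, the greedy sequence for $g$ has total price at most $H_\rho\,b(Y)$ for every $Y\subseteq U$ with $g(Y)=g(U)$.

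*Lemma 5:* Let $Y\subseteq U$. At most $f(U)-f(Y)$ workers $k\in G(U)$ have $A_k(U)>H_\rho\,c(Y)$.

*Proof:* The function $g(S)=\min\{f(S),f(Y)\}$ satisfies Wolsey's hypotheses, and $g(Y)=g(U)$. Let $X$ be the longest prefix of $G(U)$ with $f(X)\le f(Y)$.

At each step within $X$, the selected worker has the same marginal value under $g$ as under $f$. Every other worker's marginal value under $g$ is no larger than under $f$. So $X$ begins a greedy sequence for $g$, and $c(X)\le H_\rho\,c(Y)$.

Each later worker raises $f$ to a new integer in $(f(Y),f(U)]$. There are at most $f(U)-f(Y)$ such workers. □

*Lemma 6:* Let $\bar t=\max_it_i$. Let $\Lambda=D_h/t_h$ if $\nu>t_h$, and $\Lambda=0$ otherwise. Then the total payment and the winner set $S$ satisfy
$$P\le\Big(\max\{\bar t\nu,\Lambda\}+\nu+2\nu H_\rho(1+\ln\bar t)\Big)C_{\rm OPT},\tag{4}$$
$$c(S)\le\big(\Lambda+(1+\bar t)H_\rho\big)C_{\rm OPT}.\tag{5}$$

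*Proof:* Let $O$ be a cheapest feasible set, and let $W=H_\rho C_{\rm OPT}$. Lemma 5 with $Y=O$ gives
$$c(S_0)\le W,\qquad c(G(\mathcal N_{-i}))\le W\quad\text{for all }i\notin O.\tag{6}$$

We use the following estimate twice. Let $J$ be a set of workers from one greedy sequence, with running totals $A_k\le M$. Let $\varphi\ge0$ be nonincreasing on $(0,M]$. The intervals $(A_k-c_k,A_k]$ are disjoint, so
$$c_{\max}\sum_{k\in J}\varphi(A_k)\le\nu\sum_{k\in J}c_k\varphi(A_k)\le\nu\int_0^M\varphi(x)\,dx.\tag{7}$$

Call a worker $i\in B\setminus S_0$ *early* if $A_i(\mathcal N_{-h})\le t_hW$, and *late* otherwise. Such workers exist only if $h\in S_0$, in which case $A_h(\mathcal N)\le W$ by (6). The winners fall into four groups.

*1) Winners in $S_0\setminus O$.* By (2) and (6), each has $A_i(\mathcal N)\le W$ and
$$p_i\le c_{\max}\min\{\bar t,\,W/A_i(\mathcal N)\}.$$
By (7), their total payment is at most
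$$\nu\int_0^W\min\{\bar t,W/x\}\,dx=\nu W(1+\ln\bar t).$$

*2) Early workers.* Since $A_h(\mathcal N)\le W$ and $A_i(\mathcal N_{-h})/W\le t_h$, equation (1) gives
$$\omega_i\ge\max\{1,\,A_i(\mathcal N_{-h})/W\}.$$
By (3) and (7), their total payment is at most
$$\nu\int_0^{t_hW}\min\{1,W/x\}\,dx\le\nu W(1+\ln\bar t).$$

*3) Late workers.* Suppose there is one. Every late worker $i$ has $\omega_i=t_h$, so $t_hc_i<c_h$. Hence $\nu>t_h$ and $\Lambda=D_h/t_h$.

Apply Lemma 5 with $U=\mathcal N_{-h}$ and $Y=O\setminus\{h\}$. Monopoly-freeness gives $f(U)=f(O)$. Every late worker has running total greater than $W\ge H_\rho\,c(Y)$. So the number of late workers is at most
$$f(O)-f(O\setminus\{h\}).$$
This forces $h\in O$. By submodularity, the number is at most $f(\{h\})$. It is also at most $N-1$, and hence at most $D_h$. By (3), the late workers are paid at most $\Lambda c_h$ in total.

*4) Winners in $S_0\cap O$.* By (2), each is paid at most $t_ic_{\max}\le\bar t\nu c_i$.

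If there is no late worker, groups 3 and 4 together receive at most $\bar t\nu C_{\rm OPT}$. Otherwise $h\in O$ and $t_h<\nu$, so $h$ herself receives at most $t_hc_h\le\nu c_h$. The two groups then receive at most
$$\bar t\nu\,c(O\setminus\{h\})+\Lambda c_h+\nu c_h\le\big(\max\{\bar t\nu,\Lambda\}+\nu\big)C_{\rm OPT}.$$
Adding groups 1 and 2 proves (4).

For (5), the set $S_0$ costs at most $W$. The early workers lie in a prefix of total cost at most $t_hW$. If late workers exist, they cost at most $\Lambda c_h\le\Lambda C_{\rm OPT}$, because $h\in O$. □

We can now prove the main result.

***Theorem 3:*** *On every monopoly-free instance with positive costs, the proposed auction with the cube-root rule satisfies*
$$P\le\nu\Big(D^{1/3}+1+2H_\rho\big(1+\tfrac13\ln D\big)\Big)P_{\rm OPT},$$
$$c(S)\le\Big(D^{2/3}+\big(1+D^{1/3}\big)H_\rho\Big)C_{\rm OPT}.$$
*In particular, $P\le(1+o(1))\,\nu\rho^{1/3}P_{\rm OPT}$ as $\rho\to\infty$, uniformly in $N$, $K$, the demands, and the costs.*

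*Proof:* We have $\bar t\le D^{1/3}$. If $\Lambda\ne0$, then $\nu>t_h$ and $\Lambda=t_h^2$. In all cases, therefore, $\Lambda\le\bar t\nu$ and $\Lambda\le D^{2/3}$. Substitute these bounds into Lemma 6 and use Lemma 2. The last claim follows from $D\le\rho$ and $H_\rho\le1+\ln\rho$. □

A platform may prefer a smaller ratio for some values of $\nu$ at the expense of others. For $d,t\ge1$, define
$$r_{d,t}(\nu)=\begin{cases}t\nu,&1\le\nu\le t,\\ \max\{t\nu,\ d/t\},&\nu>t.\end{cases}\tag{8}$$

*Theorem 4:* On every monopoly-free instance with positive costs, the proposed auction with the uniform rule and parameter $t\ge1$ satisfies
$$P\le\Big(r_{D,t}(\nu)+\nu+2\nu H_\rho(1+\ln t)\Big)P_{\rm OPT},$$
$$c(S)\le\big(D/t+(1+t)H_\rho\big)C_{\rm OPT}.$$

*Proof:* In Lemma 6, $\bar t=t$ and $\Lambda\le D/t$, with $\Lambda=0$ when $\nu\le t$. Now apply Lemma 2. □

## V. Performance Evaluation

Our evaluation is analytical. We compare the proposed auction first with that of [1], and then with all admissible auctions.

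### A. Settings

For an integer $d\ge2$, let $\mathcal I_d$ be the class of monopoly-free instances with $d$ tasks and $d+1$ workers, in which all $q_{i,j}=Q_j=1$ and some worker's bundle contains every task. In this class, $\rho=D=d$. Such instances arise in [1] from categorical tasks with reliability $1$ and error target $e^{-1/2}$. The examples below use only sensing costs, with $c_i^p=0$.

A *star instance* has one *generalist*, whose bundle contains all tasks, and $d$ *specialists*, each with a different single task. It belongs to $\mathcal I_d$. Every feasible set contains the generalist or all the specialists.

### B. Baseline Method

The auction of [1] hires $G(\mathcal N)$. It pays a winner $i$ the maximum of
$$c_k\,\frac{f(i\mid X)}{f(k\mid X)}\tag{9}$$
over the workers $k\in G(\mathcal N_{-i})$, where $X$ is the prefix preceding $k$.

*Theorem 5:* On monopoly-free instances with positive costs, the auction of [1] satisfies $P\le\nu\rho P_{\rm OPT}$. Equality is attained for every $\nu\ge1$ and every integer $\rho\ge2$.

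*Proof:* Let $X_i$ be the prefix preceding $i$ in $G(\mathcal N)$. If $X$ is shorter than $X_i$, then $k$ was preferred to $i$, so (9) is at most $c_i\le c_{\max}f(i\mid X_i)$. Otherwise $X\supseteq X_i$, and submodularity together with $f(k\mid X)\ge1$ gives the same upper bound $c_{\max}f(i\mid X_i)$. Summing over the winners, with $O$ a cheapest feasible set, yields
$$P\le c_{\max}f(\mathcal N)=c_{\max}f(O)\le c_{\max}\,\rho\,|O|\le\nu\rho\,C_{\rm OPT}.$$

For equality, take a star instance with $d=\rho$, generalist cost $1$, and specialist costs $\nu$. The generalist wins and is paid $\nu\rho$, whereas $P_{\rm OPT}=1$. □

The VCG auction also pays $\nu\rho$ on this instance, so solving the covering problem exactly does not help.

### C. Lower Bounds

For an admissible auction, let $R(\nu)$ be the supremum of $P/P_{\rm OPT}$ over the instances in $\mathcal I_d$ with $c_{\max}/c_{\min}\le\nu$. We place no restriction on its running time.

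*Theorem 6:* For every deterministic admissible auction and every $d\ge2$, there is a $t\in[1,d^{1/3}]$ such that
$$R(\nu)\ge r_{d,t}(\nu)\qquad\text{for all }\nu\ge1.$$

*Proof:* Consider the star instances with specialist costs $1$ and generalist cost $z$. By Lemma 2, $P_{\rm OPT}=\min\{z,d\}$. Let $\pi$ be the generalist's threshold from Lemma 1(b).

*Case 1: $\pi\ge1$.* Take $z=1/\nu$. Unless $\pi=\nu=1$, we have $z<\pi$, so the generalist wins and is paid $\pi$. Thus $R(\nu)\ge\pi\nu$. This inequality is trivial when $\pi=\nu=1$.

If $\nu>\pi$, take also any $z\in(\pi,\nu]$. The generalist loses, so all specialists are hired and $P\ge d$. Letting $z\downarrow\pi$ gives $R(\nu)\ge d/\pi$.

If $\pi\le d^{1/3}$, the claim holds with $t=\pi$. Otherwise take $t=d^{1/3}$, for which $r_{d,t}(\nu)=t\nu\le\pi\nu$.

*Case 2: $\pi<1$.* At $z=1$ all specialists are hired, so $R(\nu)\ge R(1)\ge d$.

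Now give all $d+1$ workers the full bundle and cost $1$. Some worker wins, and her threshold is at least $1$. If her cost is lowered to $1/\nu$, she still wins and receives at least $1$, while $P_{\rm OPT}=1/\nu$. Thus $R(\nu)\ge\nu$ as well, and the claim holds with $t=1$. □

*Corollary 1:* Suppose a deterministic admissible auction satisfies $P\le a\nu P_{\rm OPT}$ on every instance in $\mathcal I_d$. Then $a\ge d^{1/3}$. If also $a<d$, its worst-case social cost ratio on $\mathcal I_d$ is at least $d/a$.

*Proof:* Take $t$ from Theorem 6. For every $\nu>t$ we have $a\nu\ge R(\nu)\ge d/t$. Letting $\nu\downarrow t$ gives $a\ge d/t^2\ge d^{1/3}$.

For the second claim, use the star instances from the proof of Theorem 6. At $z=1$ the payment is at most $a<d$, so the generalist wins and $\pi\le a$. For $z>a$ she loses. The social cost is then $d$, while $C_{\rm OPT}\le z$. Let $z\downarrow a$. □

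The leading term of the payment bound in Theorem 3 is therefore optimal, including its constant. The social cost bound there is weaker than the logarithmic one of the greedy auction. Corollary 1 shows that our payment guarantee forces this loss, again with the same leading constant.

Theorems 4 and 6 also cover guarantees that are not linear in $\nu$. For any deterministic admissible auction, there is one parameter $t$ for which our uniform rule has ratio at most $R(\nu)+O(\nu\log^2d)$. This holds for all $\nu$ at once, on every monopoly-free instance with $\rho\le d$.

Finally, we show that randomization does not change the exponent.

*Theorem 7:* Suppose a randomized auction is truthful and individually rational in expectation, always returns a feasible set on $\mathcal I_d$, and satisfies $\mathbb E[P]\le a\nu P_{\rm OPT}$ there. Then
$$a\ge(4d/9)^{1/3}>0.76\,d^{1/3}.$$

*Proof:* Use the same star instances. At generalist cost $z$, let $x(z)$ be her probability of winning and $u(z)\ge0$ her expected utility. Truthfulness gives
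$$u(z)\ge u(z')+(z'-z)\,x(z')\qquad\text{for all }z,z'.$$
Adding this to the inequality with $z$ and $z'$ exchanged shows that $x$ is nonincreasing. Summing it over fine partitions of $[1,Z]$ and letting $Z\to\infty$ gives $u(1)\ge\int_1^\infty x(z)\,dz$.

The expected payment equals the expected social cost plus the workers' expected utilities. At $z=1$, the social cost is at least $1$ and $\nu=P_{\rm OPT}=1$. Hence
$$a\ge1+\int_1^\infty x(z)\,dz.$$

For $z\ge1$, the expected social cost is at least $d(1-x(z))$, while $\nu=z$ and $P_{\rm OPT}\le z$. Thus $x(z)\ge1-az^2/d$. Combining the two bounds,
$$a\ge\int_0^\infty\max\Big\{0,\,1-\frac{az^2}{d}\Big\}\,dz=\frac23\sqrt{\frac da},$$
which gives $a^3\ge4d/9$. □

## VI. Conclusion

For monopoly-free instances with positive costs, the best deterministic payment guarantee of the form $a(\rho)\,\nu$ in the INCEPTION model has $a(\rho)=(1+o(1))\rho^{1/3}$, whereas the original auction has $a(\rho)=\rho$. The optimal guarantee is attained by two greedy runs and a test on the highest bidder. Varying one parameter of this test gives the optimal trade-off across values of $\nu$, up to an additive $O(\nu\log^2(2\rho))$.

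Two questions remain. The first is the exact size of the additive term, which matters when $\rho$ or $t$ is small. The second is the best leading constant for randomized auctions, which lies between $(4/9)^{1/3}$ and $1$.
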